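\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}
\newcommand{\dtv}{d_{\text{TV}}}
\newcommand{\Db}{D_{\text{b}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tsh}{T_{\text{S}}}
\newcommand{\Thu}{T_{\text{H}}}

\begin{document}

\title{Tight Bounds for Symmetric Divergence Measures under Likelihood-Ratio
Constraints and Optimal Bounds for Lossless Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum of a symmetric divergence measure is found for a given total
variation distance and given bounds on the likelihood ratio, assuming joint
convexity and the data-processing inequality. This refines the lower bounds of
Gilardoni and Sason. For finite sources, we then determine the best bound, in
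terms of the average redundancy, on the total variation distance between the
source and the distribution induced by its codeword lengths. For Shannon codes,
and for codes whose words are at least as long, the best bound is linear at
small redundancy; the bounds of Csisz\'{a}r and Sason have square-root order.
For Huffman codes, it is the exponentially convergent limit of
finite-dimensional optimization problems, and we find exactly when the known
relative entropy bound is tight. For binary Huffman codes, the best bound is
given explicitly for every redundancy outside the interval $(0.0849, 0.0892)$
bits.
\end{abstract}

\section{Introduction}

Inequalities between divergence measures convert an estimate for one measure
into an estimate for another, and they are a routine tool in information theory
and statistics. Many of them compare an $f$-divergence \cite{AliS, Csiszar67a}
with the total variation distance.

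Fedotov, Harremo\"{e}s and Tops{\o}e \cite{FHT} found the least relative entropy
for a given total variation distance, and Gilardoni \cite{Gilardoni} solved the
same problem in closed form for symmetric $f$-divergences. Sason \cite{Sason}
gave tight bounds of this kind for the Bhattacharyya coefficient, the Chernoff
information, the capacitory discrimination and Jeffreys' divergence. General
methods for such problems appear in \cite{GSS, HV}, and quantum versions in
\cite{WKS}. For a bounded likelihood ratio, upper bounds on $f$-divergences were
obtained by Sason and Verd\'{u} \cite{SV}, and Binette \cite{Binette} found the
tight ones.

Csisz\'{a}r \cite{Csiszar67b} used Pinsker's inequality to show that, if a
uniquely decodable code has a small redundancy, then the source is close in total
variation to the distribution induced by the codeword lengths. In \cite{Sason},
this bound was tightened for all such codes by means of \cite{FHT}. It was
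tightened further, by means of Jeffreys' divergence, for codes whose words are at
least as long as those of the Shannon code; Huffman codes generally violate this
condition. To our knowledge, these are the best bounds in the literature. The
tight lower bounds on the Huffman redundancy in \cite{Blanes, MPK} involve a
different constraint, namely that some symbol probabilities are known. The
distance considered here also measures the detectability of Huffman-based
steganography \cite{DaiCai}.

This paper first refines the lower bounds of \cite{Gilardoni, Sason} by taking
bounds on the likelihood ratio into account. This step is elementary. The main
results replace the source coding bounds by the best possible ones, for finite
sources. Under the length condition of \cite{Sason}, the best bound is linear in
a small redundancy instead of being proportional to its square root. For Huffman
codes, the problem is reduced to code trees with one internal node per level, and
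the resulting bounds depend on the digits of the Kraft sum of an extremal set. In
the binary case, this yields an explicit answer outside an interval of
redundancies shorter than $0.005$ bits.

Section~\ref{sec:prelim} fixes the notation and quotes the results that we need.
Section~\ref{sec:sym} treats symmetric divergence measures, and
Section~\ref{sec:coding} treats source coding. In both, the statements come
first, and are followed by proofs and discussions.

\section{Preliminaries}
\label{sec:prelim}

Distributions are defined on finite or countable sets, and logarithms are natural
unless a base is shown. We write $D(P\|Q)$ for the relative entropy, $h$ for the
binary entropy function, and $\Db(p\|q)$ for the relative entropy from $(p,1-p)$
to $(q,1-q)$.

\begin{definition}
The {\em total variation distance} is
$$\dtv(P,Q) \triangleq \frac12 \sum_x |P(x)-Q(x)|
= \sum_x \bigl(P(x)-Q(x)\bigr)^+ = \max_A \bigl\{P(A)-Q(A)\bigr\}.$$
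\end{definition}

\begin{definition}
A divergence measure $\cD(P,Q) \in [0,\infty]$ is {\em regular} if it is jointly
convex, and it does not increase when $P$ and $Q$ are replaced by their images
under a common mapping. It is {\em symmetric} if $\cD(P,Q)=\cD(Q,P)$ always. For
$\varepsilon \in (0,1)$, let
$$g_\varepsilon(q) \triangleq
\cD\bigl((q+\varepsilon, 1-q-\varepsilon), \, (q, 1-q)\bigr),
\quad q \in [0,1-\varepsilon].$$
\end{definition}

All $f$-divergences are regular. Among the symmetric ones are the capacitory
discrimination and Jeffreys' divergence,
$$\overline{C}(P,Q) \triangleq D\Bigl(P \Big\| \frac{P+Q}{2}\Bigr)
+ D\Bigl(Q \Big\| \frac{P+Q}{2}\Bigr), \qquad
J(P,Q) \triangleq \frac{D(P\|Q)+D(Q\|P)}{2}.$$
The Bhattacharyya coefficient and the Chernoff information are
$$Z(P,Q) \triangleq \sum_x \sqrt{P(x)Q(x)}, \qquad
C(P,Q) \triangleq \sup_{0<\lambda<1}
\Bigl\{-\log \sum_x P(x)^\lambda Q(x)^{1-\lambda}\Bigr\}.$$
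The last sum is jointly concave, and merging symbols does not decrease it. Hence
$-\log Z$ and $C$ are also regular and symmetric. For each of $\overline{C}$,
$J$, $-\log Z$ and $C$, the minimum subject to $\dtv(P,Q)=\varepsilon$ is
$g_\varepsilon\bigl(\frac{1-\varepsilon}{2}\bigr)$
\cite[Propositions~1--4]{Sason}.

Let $L(\varepsilon)$ be the infimum of $D(P\|Q)$ subject to
$\dtv(P,Q)=\varepsilon$. The next result is from \cite{FHT}, where the parameter
is $t/2$ and the distance is $2\varepsilon$.

\begin{theorem}
\label{thm:FHT}
For $t>0$, let
$$q_t \triangleq \frac1t - \frac{1}{e^t-1}, \qquad
\varepsilon_t \triangleq t \, q_t (1-q_t), \qquad
R_t \triangleq \Db(q_t+\varepsilon_t \| q_t).$$
Then $L(\varepsilon_t)=R_t$. As $t$ runs over $(0,\infty)$, $\varepsilon_t$
increases strictly from $0$ to $1$, and $R_t$ increases strictly from $0$
to~$\infty$.
\end{theorem}

Direct calculation shows that $0<q_t<\frac12$, that
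$q_t+\varepsilon_t = q_t e^t/(1-q_t+q_t e^t)$, and that
\begin{equation}
\max_{0 \le q \le 1} \bigl\{\log\bigl(1+q(e^t-1)\bigr) - tq\bigr\}
= t\varepsilon_t - R_t,
\label{eq:dual}
\end{equation}
with $q_t$ as the only maximizer. We also use the Gibbs inequality: on a finite
set, for every real function $\varphi$,
\begin{equation}
D(P\|Q) \ge \sum_x P(x)\varphi(x) - \log \sum_x Q(x) e^{\varphi(x)}.
\label{eq:Gibbs}
\end{equation}

\section{Tight Bounds on Symmetric Divergence Measures}
\label{sec:sym}

\subsection{A Tight Bound under Likelihood-Ratio Constraints}

Let $0<\varepsilon<1$ and $0 \le m<1<M \le \infty$, and consider the pairs with
\begin{equation}
\dtv(P,Q)=\varepsilon, \qquad m\,Q(x) \le P(x) \le M\,Q(x), \quad \forall\, x.
\label{eq:class}
\end{equation}
The upper constraint is void if $M=\infty$. Set
$q_- \triangleq \frac{\varepsilon}{M-1}$ and
$q_+ \triangleq 1-\frac{\varepsilon}{1-m}$.

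\begin{theorem}
\label{thm:sym}
Pairs satisfying \eqref{eq:class} exist if and only if $q_- \le q_+$. In that
case, let $q^*$ be the point of $[q_-,q_+]$ nearest to $\frac{1-\varepsilon}{2}$,
and let $p^*=q^*+\varepsilon$. The minimum of every regular symmetric divergence
measure subject to \eqref{eq:class} is $g_\varepsilon(q^*)$, and it is attained
by $P=(p^*,1-p^*)$ and $Q=(q^*,1-q^*)$.
\end{theorem}

\subsection{Tight Bounds on Four Symmetric Measures}

\begin{corollary}
\label{cor:four}
Assume \eqref{eq:class} with $q_-<q_+$, and let
$\rho^* = \frac{p^*(1-q^*)}{q^*(1-p^*)}$. Then
\begin{align*}
Z(P,Q) &\le \sqrt{p^*q^*}+\sqrt{(1-p^*)(1-q^*)}, &
C(P,Q) &\ge \Db\Bigl(\log_{\rho^*}\frac{1-q^*}{1-p^*} \,\Big\|\, q^*\Bigr), \\
\overline{C}(P,Q) &\ge 2h\Bigl(\frac{p^*+q^*}{2}\Bigr)-h(p^*)-h(q^*), &
J(P,Q) &\ge \frac{\varepsilon}{2}\,\log\rho^*.
\end{align*}
All four bounds are tight. They are strictly stronger than their counterparts in
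\cite{Sason} if $m>\frac{1-\varepsilon}{1+\varepsilon}$ or
$M<\frac{1+\varepsilon}{1-\varepsilon}$, and they agree with them otherwise.
\end{corollary}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:sym}}
We use the standard reduction to two points, as in \cite{FHT, Gilardoni}. Let
$A=\{x \colon P(x)>Q(x)\}$ and $q=Q(A)$, so that $P(A)=q+\varepsilon$. Summing
the upper constraint in \eqref{eq:class} over $A$ gives $q \ge q_-$, and summing
the lower one over the complement gives $q \le q_+$. By regularity,
$\cD(P,Q) \ge g_\varepsilon(q)$. Conversely, for each $q\in[q_-,q_+]$, the pair
that defines $g_\varepsilon(q)$ satisfies \eqref{eq:class}.

The function $g_\varepsilon$ is convex. Exchanging the two distributions and the
two symbols shows that $g_\varepsilon(q)=g_\varepsilon(1-\varepsilon-q)$.
Therefore $g_\varepsilon(q)$ is a non-decreasing function of
$\bigl|q-\frac{1-\varepsilon}{2}\bigr|$, and $q^*$ minimizes it on $[q_-,q_+]$.

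\subsubsection{Proof of Corollary~\ref{cor:four}}
Since $q_-<q_+$, we have $0<q^*<p^*<1$. The four expressions are the values of
the measures at the extremal pair. For $C$, this value is $\Db(s\|q^*)$, where
$s$ solves $\Db(s\|p^*)=\Db(s\|q^*)$ \cite[Section~11.9]{CT}.

The stated condition on $m$ and $M$ is equivalent to
$q^* \ne \frac{1-\varepsilon}{2}$. For an $f$-divergence with $f''>0$,
$$g_\varepsilon''(q) = \frac{\varepsilon^2}{q^3}\,
f''\Bigl(1+\frac{\varepsilon}{q}\Bigr) + \frac{\varepsilon^2}{(1-q)^3}\,
f''\Bigl(1-\frac{\varepsilon}{1-q}\Bigr) > 0.$$
This gives strictness for $\overline{C}$, $J$ and $1-Z$. Strictness for $C$
follows because $C \ge -\log Z$, with equality for the pair with
$q=\frac{1-\varepsilon}{2}$.

\subsection{Discussion on the Tight Bounds}

\begin{discussion}
Theorem~\ref{thm:sym} is a lower counterpart to the upper bound in
\cite{Binette}. Its gain over the unconstrained bound can be arbitrarily large.
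For $M=\infty$ and fixed $\varepsilon$, the bound on $J$ tends to infinity as $m$
increases to $1-\varepsilon$, while the unconstrained bound remains
$\varepsilon \log\frac{1+\varepsilon}{1-\varepsilon}$. In the next section, the
Kraft sum of a code plays the role of~$m$.
\end{discussion}

\section{Optimal Bounds for Lossless Source Coding}
\label{sec:coding}

A source is a strictly positive distribution $P$ on a finite set $\mathcal{U}$
with at least two symbols. Fix a code alphabet of size $d \ge 2$. Positive
integers $l(u)$ are the lengths of a uniquely decodable code if and only if
$c \triangleq \sum_u d^{-l(u)} \le 1$ \cite[Chapter~5]{CT}. The code induces the
distribution $Q_{d,l}(u) \triangleq d^{-l(u)}/c$, and its average redundancy
$\Delta_d \triangleq \sum_u P(u)\bigl(l(u)+\log_d P(u)\bigr)$ satisfies
\begin{equation}
\Delta_d \log d = \sum_u P(u) \log\frac{P(u)}{d^{-l(u)}}
= D(P\|Q_{d,l}) - \log c.
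\label{eq:red}
\end{equation}

For a class of codes and $R>0$, the best possible bound is
$$T(R) \triangleq \sup\bigl\{\dtv(P,Q_{d,l}) \colon \Delta_d \log d \le R\bigr\},$$
where the supremum is over all sources and all their codes in the class. We
denote it by $T_+$ for the codes with
\begin{equation}
l(u) \ge \Bigl\lceil \log_d \frac{1}{P(u)} \Bigr\rceil,
\quad \forall\, u \in \mathcal{U},
\label{eq:cond}
\end{equation}
by $\Tsh$ for Shannon codes (equality in \eqref{eq:cond}), and by $\Thu$ for
Huffman codes (minimal average length).

For every class, $T(R) \le \sqrt{R/2}$ \cite{Csiszar67b} and
$T(R) \le L^{-1}(R)$ \cite{Sason}. The refined bound of \cite{Sason} is
$T_+(R) \le \varepsilon_J(R)$, where $\varepsilon_J(R)$ is the root in $(0,1)$ of
$2\varepsilon \log\frac{1+\varepsilon}{1-\varepsilon}=R$. Note that
$\varepsilon_J(R) \sim \frac12\sqrt{R}$ as $R \to 0$.

\subsection{Optimal Bounds for Shannon Codes and Longer Codes}

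For $0<p<1$ and $\rho>1$, let
$$\psi(p,\rho) \triangleq p - \frac{p}{p+(1-p)\rho}
= \frac{p(1-p)(\rho-1)}{p+(1-p)\rho}.$$

\begin{theorem}
\label{thm:shannon}
For all $d \ge 2$ and $R>0$,
$$T_+(R) = \max_{0<p<1} \psi\bigl(p, e^{R/p}\bigr), \qquad
\Tsh(R) = \max_{0<p<1} \psi\bigl(p, \min\{d, e^{R/p}\}\bigr).$$
\end{theorem}

\begin{corollary}
\label{cor:linear}
Every uniquely decodable code that satisfies \eqref{eq:cond} obeys
\begin{equation}
\sum_{u} \bigl|P(u)-Q_{d,l}(u)\bigr| \le 2\bigl(1-d^{-\Delta_d}\bigr)
\le 2\Delta_d \log d.
\label{eq:linear}
\end{equation}
Both $T_+(R)/R$ and $\Tsh(R)/R$ tend to $1$ as $R \to 0$. For every $R>0$, we
have $T_+(R)<\varepsilon_J(R)$ and $\Tsh(R) \le \frac{\sqrt d-1}{\sqrt d+1}$.
\end{corollary}

\subsection{The Optimal Bound for Huffman Codes}

\begin{definition}
The {\em comb} of depth $n$ is the prefix code with $d-1$ words of each of the
lengths $1,\dots,n-1$, and $d$ words of length $n$. Let $Q_n(u)=d^{-l(u)}$ be its
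induced distribution. Let $\mathcal{P}_n$ be the polytope of distributions $P$ on
its words, with zero entries allowed, such that
\begin{equation}
P(u) \ge P(u') \quad \text{and} \quad
P(u) \ge \sum_{w \colon l(w) \ge l(u)+2} P(w)
\quad \text{whenever } l(u')=l(u)+1.
\label{eq:polytope}
\end{equation}
Finally, let
$$\tau_n(R) \triangleq \max\bigl\{\dtv(P,Q_j) \colon 1 \le j \le n, \;
P \in \mathcal{P}_j, \; D(P\|Q_j) \le R\bigr\}.$$
\end{definition}

For a fixed depth $j$ and set $A$, maximizing $P(A)-Q_j(A)$ under these
constraints is a convex program. Thus $\tau_n(R)$ is the largest of the values of
finitely many convex programs.

\begin{theorem}
\label{thm:huffman}
Let $d \ge 2$.
\begin{enumerate}
\item For all $R>0$ and $n \ge 1$, \
$\tau_n(R) \le \Thu(R) \le \tau_n(R)+d^{-n}$.
\item For $t>0$, the bound $\Thu(R_t) \le L^{-1}(R_t)$ holds with equality if and
only if $t \le \log d$ or $d\,q_t$ is an integer.
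\end{enumerate}
\end{theorem}

\subsection{An Explicit Form for Binary Huffman Codes}

Let $G(\varepsilon) \triangleq \log 2 - h\bigl(\frac12+\varepsilon\bigr)$ for
$0 \le \varepsilon \le \frac12$. For $v \ge 1$, define
\begin{align*}
t(v) &\triangleq \log(2v^2), &
\zeta(v) &\triangleq \frac{6v^2+16v+1}{16}, \\
\alpha(v) &\triangleq \frac{6v^2+8v}{6v^2+16v+1}-\frac{7}{16}, &
r(v) &\triangleq t(v)\Bigl(\frac{7}{16}+\alpha(v)\Bigr)-\log\zeta(v).
\end{align*}

\begin{theorem}
\label{thm:binary}
Let $d=2$. The equation $r(v)=G(\alpha(v))$ has exactly one root $v^*$ in
$[1.03, 1.14]$, and
$$\Thu(R) = \begin{cases}
L^{-1}(R) & \text{if } 0<R \le R_{\log 2}, \\
\alpha(v) & \text{if } R=r(v) \text{ with } 1.03 \le v \le v^*, \\
G^{-1}(R) & \text{if } r(v^*) \le R \le \log 2, \\
\frac12   & \text{if } R \ge \log 2.
\end{cases}$$
The second value is attained by the lengths $(1,2,3,4,4)$ and the source
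\begin{equation}
P_v = \frac{(8v,\; 8v,\; 4v^2,\; 2v^2,\; 1)}{6v^2+16v+1}.
\label{eq:five}
\end{equation}
For $R<\log 2$, the third value is attained by a source with two symbols.
\end{theorem}

Numerically, $v^* \approx 1.116$. The thresholds $R_{\log 2}$, $r(1.03)$ and
$r(v^*)$ correspond to redundancies of about $0.08494$, $0.08910$ and $0.1016$
bits.

The proof also sharpens the bounds on symmetric divergence measures for the pairs
that come from Huffman codes.

\begin{corollary}
\label{cor:huffsym}
If a binary Huffman code has $\dtv(P,Q_{2,l})=\varepsilon>\frac13$, then
$\cD(P,Q_{2,l}) \ge g_\varepsilon\bigl(\frac12\bigr)$ for every regular symmetric
divergence measure. Equality holds for the source
$\bigl(\frac12+\varepsilon, \frac12-\varepsilon\bigr)$.
\end{corollary}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:shannon}}
Both maxima exist, since the two functions of $p$ are continuous and positive,
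and they tend to zero at the endpoints.

Take a code that satisfies \eqref{eq:cond}, with $\Delta_d\log d \le R$ and
$P \ne Q_{d,l}$. Let $A=\{u \colon P(u)>Q_{d,l}(u)\}$, and set
$$p=P(A), \qquad q=Q_{d,l}(A), \qquad \rho=\frac{p(1-q)}{q(1-p)}.$$
Then $0<q<p<1$ and $\dtv(P,Q_{d,l})=p-q=\psi(p,\rho)$. Condition \eqref{eq:cond}
is the likelihood-ratio constraint $P \ge c\,Q_{d,l}$. As in the proof of
Theorem~\ref{thm:sym}, it gives $1-p \ge c(1-q)$. By \eqref{eq:red} and the
data-processing inequality,
$$R \ge \Db(p\|q) + \log\frac{1-q}{1-p} = p \log\rho.$$
Hence $\rho \le e^{R/p}$. A Shannon code has $1 \le P(u)\,d^{l(u)}<d$ for all
$u$, so it also has $\rho<d$. Since $\psi$ increases with $\rho$, both upper
bounds follow.

For tightness, take positive integers $N,i,j$ with $i+j<d^N$, and put
$p=1-jd^{-N}$ and $\rho=(d^N-j)/i>1$. Consider the source with $i$ symbols of
probability $\rho\, d^{-N}$ and $j$ symbols of probability $d^{-N}$, and give
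every symbol the length $N$. This code satisfies \eqref{eq:cond}, and it is the
Shannon code if $\rho<d$. It has $\Delta_d\log d=p\log\rho$ and
$\dtv(P,Q_{d,l})=\psi(p,\rho)$. The pairs $(p,\rho)$ obtained in this way are
dense in $(0,1)\times(1,\infty)$. They are therefore dense in the open sets
$\{1<\rho<e^{R/p}\}$ and $\{1<\rho<\min\{d,e^{R/p}\}\}$, and the continuity of
$\psi$ completes the proof.

\subsubsection{Proof of Corollary~\ref{cor:linear}}
We have $\psi(p,\rho) \le p(1-1/\rho)$, and the concavity of $1-e^{-x}$ gives
$p(1-e^{-R/p}) \le 1-e^{-R}$. This proves \eqref{eq:linear} (the case
$\Delta_d=0$ is immediate from \eqref{eq:red}), and it shows that
$\Tsh(R) \le T_+(R) \le R$. The choice $p=\sqrt R$ gives $\Tsh(R) \ge R(1-o(1))$
as $R \to 0$.

Next, let $\varepsilon=\psi(p,\rho)$. By the Cauchy--Schwarz inequality,
$$\frac{\rho-1}{\varepsilon}=\frac{1}{1-p}+\frac{\rho}{p} \ge (1+\sqrt\rho)^2,$$
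so $\varepsilon \le \frac{\sqrt\rho-1}{\sqrt\rho+1}$. This gives the bound on
$\Tsh$. It also gives
$\log\rho \ge 2\log\frac{1+\varepsilon}{1-\varepsilon}$. Since $p>\varepsilon$,
the maximizer for $T_+$ satisfies
$R=p\log\rho>2\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}$, that is,
$T_+(R)<\varepsilon_J(R)$.

\subsubsection{Three lemmas on Huffman codes}
Call $(P,l)$ an {\em optimal pair} if $P$ is a distribution on a finite set, with
zero entries allowed, $\sum_u d^{-l(u)}=1$, and $l$ minimizes $\sum_u P(u)\,l(u)$
among all positive integer lengths with a Kraft sum of at most~$1$. For such a
pair, write $Q(u)=d^{-l(u)}$.

\begin{lemma}
\label{lem:pairs}
$\Thu(R)$ is the supremum of $\dtv(P,Q)$ over the optimal pairs with
$D(P\|Q) \le R$.
\end{lemma}

\begin{IEEEproof}
Given a Huffman code with maximal length $N$, append $(1-c)d^N$ symbols of
probability zero and length $N$. The result is an optimal pair, because any
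competing lengths restrict to lengths for the original source with the same
average. By \eqref{eq:red}, $D(P\|Q)=\Delta_d\log d$. Since $Q \le Q_{d,l}$ on
$\mathcal{U}$, we have $\sum (P-Q)^+ \ge \sum (P-Q_{d,l})^+$.

Conversely, let $(P,l)$ be an optimal pair. The lengths $l$ are the unique
optimal lengths for $Q$, and hence for the strictly positive source
$(1-\lambda)P+\lambda Q$ with $0<\lambda<1$. By convexity, this source has
$\Delta_d \log d \le D(P\|Q)$. Its distance from $Q$ is
$(1-\lambda)\,\dtv(P,Q)$. Let $\lambda \to 0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:comb}
The following statements hold.
\begin{enumerate}
\item[(a)] If $d$ symbols of a common length $k \ge 2$ in an optimal pair are
merged into one symbol of length $k-1$, the result is an optimal pair, and
$D(P\|Q)$ does not increase.
\item[(b)] A distribution $P$ forms an optimal pair with the comb of depth $n$ if
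and only if $P\in\mathcal{P}_n$.
\item[(c)] Take an optimal pair with $P \ne Q$, let $A=\{u \colon P(u)>Q(u)\}$,
and let $B$ be its complement. Write $q=Q(A)=\sum_{k=1}^n a_k d^{-k}$ in base
$d$, with $a_n \ne 0$. Merging as in (a), within $A$ and within $B$, leads to the
comb of depth $n$. In this comb, $A$ has $a_k$ symbols of length $k$, and $B$ has
$d-1-a_k$ symbols of length $k$ for $k<n$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that there are better lengths for the merged source. Give each of the
$d$ original symbols the new length of the merged symbol, plus one. This keeps
the Kraft sum and improves on $l$, which is a contradiction. The second claim is
the data-processing inequality.

(b) Condition \eqref{eq:polytope} says that a leaf of depth $k$ is at least as
probable as every node of depth $k+1$. If it fails, exchanging the leaf with that
node and its subtree lowers the average length. If it holds and $n \ge 2$, then
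the $d$ deepest symbols are least probable, and merging them gives a member of
$\mathcal{P}_{n-1}$. By induction, the comb is an output of Huffman's algorithm,
so it is optimal \cite{Huffman}.

(c) As long as $A$ or $B$ contains $d$ symbols of the same length, merge them.
That length is at least $2$, since $0<q<1$. At the end, each of the two sets has
fewer than $d$ symbols of each length. These counts are therefore the digits of
the terminating expansions of $q$ and $1-q$. The digits of $1-q$ are $d-1-a_k$
for $k<n$, and $d-a_n$ for $k=n$.
\end{IEEEproof}

We call the outcome of (c) a {\em reduced pair}, and write
$\varepsilon=P(A)-q$ for it. The merging preserves $P(A)$ and $q$, so
$\varepsilon$ is the original total variation distance. To bound $\Thu(R)$ from
above, it thus suffices to bound $\varepsilon$ over the reduced pairs with
$D(P\|Q)\le R$.

\begin{remark}
Mohajer, Pakzad and Kakhbod \cite{MPK} reach trees of the same shape by
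collapsing all subtrees that avoid one given symbol. In Lemma~\ref{lem:comb}, the
merged symbols need not be siblings, which allows a whole set $A$ to be
preserved. Binary combs are known as anti-uniform Huffman codes (see \cite{MK}).
\end{remark}

The next lemma shows how the digits of $q$ enter.

\begin{lemma}
\label{lem:digits}
For a reduced pair, let
$$W \triangleq \sum_{k=1}^{n-1} d^{-k} \min\{d-1-a_k, \; a_{k+1}\}.$$
For every $v \ge 1$, with $t=\log(dv^2)$,
\begin{equation}
D(P\|Q) \ge t(q+\varepsilon) - \log\bigl(1+q(e^t-1)-W(v-1)^2\bigr).
\label{eq:digits}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For each $k<n$, form $\min\{d-1-a_k,a_{k+1}\}$ disjoint couples $(u,u')$, where
$u\in B$ has length $k$ and $u'\in A$ has length $k+1$. No symbol belongs to two
couples. Start from $\varphi=t$ on $A$ and $\varphi=0$ on $B$. In each couple,
raise $\varphi(u)$ by $\log v$ and lower $\varphi(u')$ by $\log v$. Since
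$P(u)\ge P(u')$, we get $\sum P\varphi \ge tP(A)$. A couple at level $k$ changes
$\sum Qe^\varphi$ by
$$d^{-k}(v-1)+d^{-k-1}\,dv^2\Bigl(\frac1v-1\Bigr) = -d^{-k}(v-1)^2.$$
Now apply \eqref{eq:Gibbs}.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:huffman}}
The lower bound in Part~1 follows from Lemmas~\ref{lem:pairs}
and~\ref{lem:comb}(b). For the upper bound, take a reduced pair with
$D(P\|Q)\le R$. If its depth exceeds $n$, merge its $d$ deepest symbols
repeatedly until the depth is $n$. The symbols involved have total $Q$-mass
$d^{-n}$, so $\dtv(P,Q)=\sum(Q-P)^+$ drops by at most $d^{-n}$. By
Lemma~\ref{lem:comb}, the resulting pair is admissible for $\tau_n(R)$.

We turn to Part~2. Observe first that a distribution on $d^N$ symbols with
$\max P \le d \min P$ forms an optimal pair with the constant length $N$. Indeed,
with $\mu=\min P$, the convex function
$$k \mapsto P(u)\,k+\frac{\mu\, d^{N+1-k}}{d-1}$$
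is minimized over the integers at $k=N$, for every $u$. Summing over $u$ and
using the Kraft inequality proves the observation.

Let $0<s<t\le\log d$, and choose $q=jd^{-N}$ close to $q_s$. Let $P$ be
proportional to $e^s$ on $j$ of the $d^N$ symbols, and to $1$ on the others. By
the observation, this gives an optimal pair. As $q\to q_s$, its distance tends to
$\varepsilon_s$ and its relative entropy tends to $R_s<R_t$. Hence
$\Thu(R_t)\ge\varepsilon_s$, and letting $s \uparrow t$ gives equality. If
$d\,q_t$ is an integer, use the same distribution with $N=1$, $s=t$ and $q=q_t$.
The constant length $1$ is optimal for every distribution on $d$ symbols, so
equality holds again.

Finally, let $t>\log d$, and suppose that $d\,q_t$ is not an integer. Choose a
compact neighborhood $I\subset(0,\frac12)$ of $q_t$ that contains no multiple of
$1/d$. There is an integer $j_0$ such that $q-\lfloor dq\rfloor/d\ge d^{-j_0}$
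on~$I$. For a reduced pair with $q\in I$, the first index $j\ge2$ with $a_j\ne0$
then satisfies $j\le j_0$. Moreover, $a_{j-1}\le d-2$: this digit is zero if
$j>2$, and $a_1<d/2$. Thus $W\ge d^{-j_0}$ when $q \in I$. In
Lemma~\ref{lem:digits} we now have $v>1$, so the quantity
$$\log\bigl(1+q(e^t-1)-W(v-1)^2\bigr)-tq$$
stays below the maximum in \eqref{eq:dual} by a fixed positive amount when
$q\in I$. The same holds when $q \notin I$, because $q_t$ is the only maximizer
in \eqref{eq:dual}. Hence there is $\delta>0$ such that every reduced pair
satisfies $D(P\|Q)\ge R_t+t(\varepsilon-\varepsilon_t)+\delta$. It follows that
$\Thu(R_t)\le\varepsilon_t-\delta/t$.

\subsubsection{Proof of Theorem~\ref{thm:binary}}
The first case is contained in Theorem~\ref{thm:huffman}. For the others,
consider a reduced pair, and abbreviate $D=D(P\|Q)$. For $d=2$, $W$ is the sum of
$2^{-k}$ over the indices $k$ with $(a_k,a_{k+1})=(0,1)$.

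\smallskip
{\em Step 1: If $q\ge\frac12$, then $\varepsilon\le\frac12$ and
$D\ge G(\varepsilon)$.}
We have $\varepsilon\le1-q$ and $D\ge\Db(q+\varepsilon\|q)$. The last function is
convex in $q$, and it equals $G(\varepsilon)$ at $q=\frac12$. If
$\varepsilon<\frac12$, its derivative there is
$\log\frac{1+2\varepsilon}{1-2\varepsilon}-4\varepsilon>0$. If
$\varepsilon=\frac12$, then $q=\frac12$.

\smallskip
{\em Step 2: If $q<\frac12$, then $\varepsilon\le\frac13$.}
For $k<n$, the leaf of depth $k$ is at least as probable as each of the two nodes
of depth $k+1$. Hence $P\{l\ge k+1\}\le\frac23P\{l\ge k\}$. If $q<2^{-j}$, then
all symbols of $A$ have length at least $j+1$, so $P(A)\le(2/3)^j$. The choices
$j=1,2,3$ prove the claim for $q\in[\frac13,\frac12)$, $q\in[\frac18,\frac14)$
and $q<\frac18$, respectively. For $q\in[\frac14,\frac13)$, shorten every word of
$A$ by one and lengthen every word of $B$ by one. The new Kraft sum is
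$2q+\frac{1-q}{2}\le1$, so optimality forces $P(A)\le P(B)$. Then
$\varepsilon\le\frac14$.

\smallskip
{\em Step 3: If $q<\frac12$, then}
\begin{equation}
D \ge r(v)+t(v)\bigl(\varepsilon-\alpha(v)\bigr),
\quad \forall\, v\in[1.03,1.14].
\label{eq:lines}
\end{equation}
Write $t=t(v)$, $\zeta=\zeta(v)$, $\theta=v-1$, $\eta=q-\frac7{16}$ and
$\sigma=t\zeta-e^t+1$. By \eqref{eq:digits}, it suffices to show that
$1+q(e^t-1)-W\theta^2\le\zeta e^{t\eta}$. Since
$\zeta=1+\frac7{16}(e^t-1)-\frac12\theta^2$, this is the same as
\begin{equation}
\zeta\,\bigl(e^{t\eta}-1-t\eta\bigr)+\sigma\eta
+\Bigl(W-\frac12\Bigr)\theta^2\ge0.
\label{eq:cert}
\end{equation}
We first establish that
\begin{equation}
|\sigma|\le\theta^2, \qquad \zeta t^2\ge69\,\theta^2, \qquad t<1.
\label{eq:est}
\end{equation}
As a function of $v$, $\sigma$ satisfies
\begin{gather*}
\sigma(1)=\tfrac{23}{16}\log2-1\in(-0.00361,\,-0.0036), \qquad
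\sigma'(1)=\tfrac74\log2-\tfrac98\in(0.088,\,0.0881), \\
\sigma''(v)=\frac{3t}{4}+\frac2v-\frac1{8v^2}-\frac74\in(0.38,\,0.9),
\quad \forall\, v\in[1,1.14].
\end{gather*}
Taylor's theorem gives
$$\theta^2+\sigma\ge1.19\,\theta^2+0.088\,\theta-0.00361, \qquad
\theta^2-\sigma\ge0.55\,\theta^2-0.0881\,\theta+0.0036.$$
The first quadratic is positive for $\theta\ge0.03$, and the second has a
negative discriminant. Next, $t/\theta$ decreases with $v$, because
$2\theta/v<t$. Since $t(1.14)=0.9552\ldots$, we get $t<1$ and $t/\theta>6.82$.
Together with $\zeta>1.49$, this proves \eqref{eq:est}.

The first term of \eqref{eq:cert} is non-negative, and the second is at least
$-\theta^2|\eta|$. We also use $e^x-1-x\ge\frac{x^2}{2}\bigl(1+\frac x3\bigr)$,
which holds for all real $x$. There are five cases.
\begin{itemize}
\item If $\eta=0$, then $q=0.0111$ in binary, and $W=\frac12$.
\item If $0<\eta<\frac1{32}$, the expansion of $q$ begins with $0.01110$. Let the
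next digit $1$ be in position $j$. Then $\eta<2^{-(j-1)}$ and
$W\ge\frac12+2^{-(j-1)}$, so $W-\frac12>|\eta|$.
\item If $-\frac1{32}<\eta<0$, the expansion begins with $0.01101$, so
$W-\frac12\ge\frac1{16}>|\eta|$.
\item If $|\eta|\ge\frac1{32}$ and $q\ge\frac14$, then $W\ge\frac12$ and
$t\eta\ge-\frac3{16}$. The first term of \eqref{eq:cert} is at least
$\frac{15}{32}\zeta t^2\eta^2\ge32\,\theta^2\eta^2\ge\theta^2|\eta|$.
\item If $q<\frac14$, then $\frac3{16}<|\eta|<\frac7{16}$. The first term is at
least $\frac{41}{96}\zeta t^2\eta^2\ge29\,\theta^2\eta^2>\theta^2$. The other two
terms add up to at least $-\bigl(|\eta|+\frac12\bigr)\theta^2>-\theta^2$.
\end{itemize}
In every case, \eqref{eq:cert} follows.

\smallskip
{\em Step 4: The function $r(v)-G(\alpha(v))$ is strictly increasing on
$[1.03,1.14]$, and it changes sign.}
Differentiation gives
$$\alpha'(v)=\frac{48v^2+12v+8}{(6v^2+16v+1)^2}>0, \qquad
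r'(v)=t(v)\,\alpha'(v), \qquad
G'(\alpha(v))=\log\frac{102v^2+144v+1}{15+112v-6v^2}.$$
The derivative of $r-G(\alpha)$ therefore has the sign of
$-12v^4+224v^3-72v^2-144v-1$. This polynomial increases on the interval, and it
exceeds $5$ at $v=1.03$. The endpoint values, rounded to five decimals, are
$$\begin{array}{c|ccc}
v & \alpha(v) & r(v) & G(\alpha(v)) \\ \hline
1.03 & 0.17500 & 0.06176 & 0.06257 \\
1.14 & 0.18821 & 0.07304 & 0.07262
\end{array}$$
so $v^*$ exists and is unique.

\smallskip
{\em Step 5: If $q<\frac12$ and $\varepsilon\ge\alpha(v^*)$, then
$D\ge G(\varepsilon)$.}
If $\varepsilon=\alpha(v)$ with $v^*\le v\le1.14$, then Steps~3 and~4 give
$D\ge r(v)\ge G(\varepsilon)$.

If $\alpha(1.14)\le\varepsilon\le\frac14$, use \eqref{eq:lines} with $v=1.14$.
This line lies above $G$ at $\alpha(1.14)$. At $\frac14$ it exceeds $0.132$,
whereas $G(\frac14)<0.131$. Since $G$ is convex, the line lies above $G$ on the
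whole interval.

By Step~2, only $\frac14\le\varepsilon\le\frac13$ remains. Since $a_1=0$, every
run of ones in the expansion of $q$ is preceded by a zero. A run that starts in
position $k+1$ adds $2^{-k}$ to $W$ and less than $2^{-k}$ to $q$, so $W>q$.
Apply \eqref{eq:digits} with $v=\frac32$ and $t=\log\frac92$, and put
$\beta=\frac{13}4$. Then
$$D \ge t\varepsilon-\bigl[\log(1+\beta q)-tq\bigr]
\ge t\varepsilon-\Bigl[\log\frac\beta t-1+\frac t\beta\Bigr]
\ge 1.504\,\varepsilon-0.234,$$
where the middle inequality follows by maximizing over $q$. The last line equals
$0.142$ at $\frac14$, and it exceeds $0.267$ at $\frac13$, whereas
$G(\frac13)<0.243$. Convexity again gives $D\ge G(\varepsilon)$.

\smallskip
{\em Step 6: Conclusion.}
Let $D\le r(v)$ with $1.03\le v\le v^*$. If $q<\frac12$, then \eqref{eq:lines}
gives $\varepsilon\le\alpha(v)$. If $q\ge\frac12$, then Steps~1 and~4 give
$G(\varepsilon)\le r(v)\le G(\alpha(v))$, with the same conclusion. For
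tightness, the source \eqref{eq:five} satisfies \eqref{eq:polytope}, because
$8v\ge6v^2+1$ on $[1,1.14]$. Its likelihood ratio is
$$\frac{P_v}{Q_4}=\frac{(v,\; e^{t(v)}/v,\; e^{t(v)},\; e^{t(v)},\; 1)}{\zeta(v)}.$$
The set $A$ of its second, third and fourth symbols has $Q_4(A)=\frac7{16}$ and
$P_v(A)=\frac7{16}+\alpha(v)$. The first two symbols are equally probable, so
$D(P_v\|Q_4)=t(v)P_v(A)-\log\zeta(v)=r(v)$. This proves the second case.

Now let $D\le R$ with $R\ge r(v^*)$. Steps~1 and~2 give $\varepsilon\le\frac12$.
If $\varepsilon\le\alpha(v^*)$, then $G(\varepsilon)\le r(v^*)\le R$. Otherwise,
Steps~1 and~5 give $G(\varepsilon)\le D\le R$. Conversely,
$P=(\frac12+\varepsilon,\frac12-\varepsilon)$ and $l=(1,1)$ form an optimal pair
with distance $\varepsilon$ and relative entropy $G(\varepsilon)$, for every
$\varepsilon\in[0,\frac12]$. Lemma~\ref{lem:pairs} yields the last two cases.

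\subsubsection{Proof of Corollary~\ref{cor:huffsym}}
A binary Huffman code has $c=1$, so it forms an optimal pair with its source. The
reduction preserves $q$ and $\varepsilon$, and Step~2 above shows that
$q\ge\frac12>\frac{1-\varepsilon}2$. By the proof of Theorem~\ref{thm:sym},
$\cD(P,Q_{2,l})\ge g_\varepsilon(q)\ge g_\varepsilon(\frac12)$. The case of
equality is the definition of $g_\varepsilon(\frac12)$.

\subsection{Discussions on the Optimal Bounds}

\begin{discussion}
Under \eqref{eq:cond}, the term $-\log c$ in \eqref{eq:red} is at least the total
variation distance, while the relative entropy may be of second order in it. This
term is discarded in \cite{Csiszar67b}, and it cancels in the calculation of
Jeffreys' divergence in \cite{Sason}. Keeping it is what changes the order of the
bound. For example, let $d=10$ and $\Delta_d=0.01$. The bounds on
$\sum_u|P(u)-Q_{d,l}(u)|$ from \cite{Csiszar67b} and \cite{Sason} are about
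$0.215$ and $0.152$, respectively, and already \eqref{eq:linear} gives $0.046$.

The Shannon--Fano--Elias code has the same induced distribution as the Shannon
code, and its words are longer by one. Its best bound is therefore
$\Tsh(R-\log d)$ for $R>\log d$.
\end{discussion}

\begin{discussion}
No linear bound exists for Huffman codes: by Theorem~\ref{thm:huffman}, the bound
$L^{-1}(R)$ is tight for all $R\le R_{\log d}$. Beyond this threshold, it is
tight at only finitely many values of $R$, and at none if $d=2$.

We have not found an explicit formula for $\Thu$ when $d=2$ and
$R_{\log2}<R<r(1.03)$, where monotonicity gives $0.1710<\Thu(R)<0.1751$. Nor have
we found one for general $R>R_{\log d}$ when $d\ge3$. In these ranges, Part~1 of
Theorem~\ref{thm:huffman} determines $\Thu$ to any prescribed accuracy.
\end{discussion}

\begin{thebibliography}{99}

\bibitem{AliS}
S. M. Ali and S. D. Silvey, ``A general class of coefficients of divergence of
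one distribution from another,'' {\em J. Roy. Statist. Soc. Ser. B}, vol.~28,
pp.~131--142, 1966.

\bibitem{Binette}
O. Binette, ``A note on reverse Pinsker inequalities,'' {\em IEEE Trans. Inf.
Theory}, vol.~65, no.~7, pp.~4094--4096, 2019.

\bibitem{Blanes}
I. Blanes, M. Hern\'{a}ndez-Cabronero, J. Serra-Sagrist\`{a} and M. W. Marcellin,
``Lower bounds on the redundancy of Huffman codes with known and unknown
probabilities,'' arXiv:1809.05454, 2018.

\bibitem{CT}
T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{Csiszar67a}
I. Csisz\'{a}r, ``Information-type measures of difference of probability
distributions and indirect observations,'' {\em Studia Sci. Math. Hungar.},
vol.~2, pp.~299--318, 1967.

\bibitem{Csiszar67b}
I. Csisz\'{a}r, ``Two remarks to noiseless coding,'' {\em Information and
Control}, vol.~11, no.~3, pp.~317--322, 1967.

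\bibitem{DaiCai}
F. Z. Dai and Z. Cai, ``Towards near-imperceptible steganographic text,''
arXiv:1907.06679, 2019.

\bibitem{FHT}
A. A. Fedotov, P. Harremo\"{e}s and F. Tops{\o}e, ``Refinements of Pinsker's
inequality,'' {\em IEEE Trans. Inf. Theory}, vol.~49, no.~6, pp.~1491--1498,
2003.

\bibitem{Gilardoni}
G. L. Gilardoni, ``On the minimum $f$-divergence for given total variation,''
{\em C. R. Math. Acad. Sci. Paris}, vol.~343, pp.~763--766, 2006.

\bibitem{GSS}
A. Guntuboyina, S. Saha and G. Schiebinger, ``Sharp inequalities for
$f$-divergences,'' {\em IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp.~104--121,
2014.

\bibitem{HV}
P. Harremo\"{e}s and I. Vajda, ``On pairs of $f$-divergences and their joint
range,'' {\em IEEE Trans. Inf. Theory}, vol.~57, no.~6, pp.~3230--3235, 2011.

\bibitem{Huffman}
D. A. Huffman, ``A method for the construction of minimum-redundancy codes,''
{\em Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.

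\bibitem{MK}
S. Mohajer and A. Kakhbod, ``Tight bounds on the average length, entropy, and
redundancy of anti-uniform Huffman codes,'' arXiv:0706.3480, 2007.

\bibitem{MPK}
S. Mohajer, P. Pakzad and A. Kakhbod, ``Tight bounds on the redundancy of Huffman
codes,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6737--6746, 2012.

\bibitem{Sason}
I. Sason, ``Tight bounds for symmetric divergence measures and a refined bound
for lossless source coding,'' {\em IEEE Trans. Inf. Theory}, vol.~61, no.~2,
pp.~701--707, 2015.

\bibitem{SV}
I. Sason and S. Verd\'{u}, ``$f$-divergence inequalities,'' {\em IEEE Trans. Inf.
Theory}, vol.~62, no.~11, pp.~5973--6006, 2016.

\bibitem{WKS}
K. Wienecke, G. Ko{\ss}mann and R. Schwonnek, ``A collection of Pinsker-type
inequalities for quantum divergences,'' arXiv:2601.10395, 2026.

\end{thebibliography}

\end{document}
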